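# Exact and Approximate Linear Programs for Project Scheduling with Time Lags over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Project scheduling with start-time dependent costs asks for a cheapest schedule of $n$ jobs that respects $m$ time lags within $T$ periods. The linear program behind the minimum cut algorithm of Möhring, Schulz, Stork, and Uetz has $(n+m)T$ inequalities. We determine how many of them a reformulation with arbitrary additional variables can save in the worst case, when an acyclic project network is fixed and the horizon grows. For every such network there are time lags, of length exponential in $m$, for which only an arbitrarily small fraction can be saved. This remains true if a relative error $\varepsilon\le c/\sqrt T$ is allowed for non-negative costs, where $c>0$ does not depend on $T$. The order $1/\sqrt T$ is sharp: for all time lags on an acyclic network, $nT+o(T)$ inequalities suffice as soon as $\varepsilon\sqrt T\to\infty$. Acyclicity is needed here. If the network has a first and a last job, one additional maximal time lag makes the lower bound hold for a sufficiently small error that is independent of $T$.

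## 1 Introduction

We study project scheduling problems in which every job causes a cost that depends arbitrarily on its start time, and the jobs are linked by time lags. Such problems arise when the resource constraints of a project are dualized. Möhring, Schulz, Stork, and Uetz (2003) solve them by computing a minimum cut. For $n$ jobs, $m$ time lags, and $T$ periods, their digraph has up to $nT$ assignment arcs and $mT$ temporal arcs, which correspond to the inequalities of a time-indexed linear program. The input consists of only $O(nT+m)$ numbers. It is therefore natural to ask whether the term $mT$ can be avoided. The familiar way to avoid it is to aggregate the inequalities of each time lag into one, but this weakens the relaxation.

We consider all linear programs whose constraints do not depend on the costs. They may use any number of additional variables and equations, and they may underestimate the optimal non-negative cost by a factor of $1+\varepsilon$. We count their inequalities. For a fixed acyclic network and a growing horizon, we obtain three results.

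First, the time-indexed formulation is asymptotically optimal in the worst case, including the leading constant. For every $\eta>0$ there are time lags for which every exact formulation needs $(n+(1-\eta)m)T-O(1)$ inequalities. The same number is needed for $\varepsilon\le c/\sqrt T$, where $c>0$ depends on the network and on $\eta$. The time lags, and the horizons for which the bound takes effect, are exponential in $m$.

Second, the term $mT$ disappears beyond this accuracy. For arbitrary time lags on an acyclic network of depth $h$, we construct a formulation with
$$nT+O\big(m\min\{(h/\varepsilon)\sqrt T,\ (h/\varepsilon)^2\log^6T\}\big)$$
inequalities. This bound holds for every horizon. The worst-case number of inequalities per period thus drops from $n+m$ to $n$ when $\varepsilon$ passes the order $T^{-1/2}$.

Third, this drop can be prevented by a single maximal time lag. If the network has a first and a last job and we bound the time between them, our lower bound holds for all $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0>0$ depends on the network and on $\eta$, but not on $T$.

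Earlier work is reviewed at the start of the section to which it belongs. Section 2 defines the formulations. Section 3 contains the two lower bounds, and Section 4 the construction.

## 2 Linear Programs for Project Scheduling with Start-Time Dependent Costs

Time-indexed variables go back to Pritsker, Watters, and Wolfe (1969), and the disaggregated temporal constraints to Christofides, Alvarez-Valdés, and Tamarit (1987). Möhring, Schulz, Stork, and Uetz (2001) survey the proofs that the resulting polytope is integral. Artigues (2017) compares the strength of the time-indexed formulations in use.

Lower bounds that apply to all formulations rest on the factorization theorem of Yannakakis (1991), which Braun, Fiorini, Pokutta, and Steurer (2015) extended to approximations. Tiwary, Verdugo, and Wiese (2020) study such bounds for machine scheduling. The work closest to ours is that of Aprile, Faenza, Fiorini, Huynh, and Macchia (2017) on stable set polytopes of bipartite graphs, which occur here when each job has two possible start times. They show that $O(n^2/\log n)$ inequalities always suffice for these polytopes, and that $\Omega(n\log n)$ are sometimes necessary.

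Let $J=\{1,\dots,n\}$ be the set of jobs, and let $L\subseteq J\times J$ be a set of $m\ge1$ time lags with integral lengths $d_{ij}$. We call the digraph $(J,L)$ the *network*. A schedule $S\in\{0,\dots,T-1\}^J$ is feasible if $S_j\ge S_i+d_{ij}$ for all $(i,j)\in L$. We assume that a feasible schedule exists. The *depth* $h$ of an acyclic network is the largest number of arcs on a directed path. We write $[\,\cdot\,]$ for the indicator of a statement. Logarithms are binary.

### 2.1 Time-indexed formulation

A schedule is encoded by $x_{jt}=[S_j=t]$, and its cost is $w(x)=\sum_{j,t}w_{jt}x_{jt}$. Let $P$ be the convex hull of the encodings of all feasible schedules. Variables with a time index outside the horizon are read as zero. For $(i,j)\in L$ and $t\in\mathbb Z$, put
$$f_{ij}(t):=\sum_{s<t}x_{is}+\sum_{s\ge t+d_{ij}}x_{js}.$$
The inequality $f_{ij}(t)\ge1$ is valid for $P$ for every integer $t$, and $P$ is described by
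$$\sum_t x_{jt}=1,\qquad j\in J, \tag{1}$$
$$x_{jt}\ge0,\qquad j\in J,\ t=0,\dots,T-1, \tag{2}$$
$$f_{ij}(t)\ge1,\qquad (i,j)\in L,\ t=0,\dots,T-1. \tag{3}$$

### 2.2 Exact and approximate formulations

**Definition 1.** *Let $\varepsilon\ge0$. An $\varepsilon$-formulation is a system of linear equations and inequalities, together with an affine image $Q$ of its solution set, such that $P\subseteq Q$ and*
$$(1+\varepsilon)\,w(x)\ge\min_{x'\in P}w(x')\qquad\text{for all }x\in Q\text{ and all }w\ge0.$$
*Its size is the number of inequalities, including bounds on variables. The smallest size of an $\varepsilon$-formulation is denoted by $\mathrm{xc}_\varepsilon$.*

Every extended formulation of $P$ is a $0$-formulation. In particular, $\mathrm{xc}_\varepsilon\le(n+m)T$.

The non-negative rank $\operatorname{rk}_+Z$ of a matrix $Z$ is the least number of non-negative rank-one matrices with sum $Z$. We need the easy direction of the factorization theorem.

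**Lemma 1.** *Let $Z$ be a matrix whose columns are indexed by feasible schedules. Suppose that each row lists the values either of a variable $x_{jt}$, or of a function $w(x)-1+\varepsilon$ with $w\ge0$ and $\min_Pw\ge1$. Then $\operatorname{rk}_+Z\le\mathrm{xc}_\varepsilon+1$.*

*Proof.* Take a smallest $\varepsilon$-formulation. Both kinds of functions are non-negative on $Q$; for the second kind, use $1/(1+\varepsilon)\ge1-\varepsilon$. By Farkas' lemma, each of them agrees on the solution set with a non-negative combination of the constant 1 and the slacks of the inequalities. Now evaluate at a preimage of each schedule. $\square$

## 3 Lower Bounds on the Number of Inequalities

Many lower bounds on the non-negative rank come from covering the positive entries by rectangles; see Fiorini, Kaibel, Pashkovich, and Theis (2013). Our main argument instead estimates both the rank and the nullity of one factor. It gives a bound for a time interval of fixed length. We then have to add up the bounds for many intervals.

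The non-negative rank is additive on block-diagonal matrices, but an approximation error makes the off-diagonal blocks positive. We deal with this by two known tools: the lower semicontinuity of the non-negative rank (Bocci, Carlini, and Rapallo 2011), and the trace bound on the rank of a perturbed identity matrix (see Alon 2009). The averaging in Section 3.4 is in the spirit of direct-sum arguments in communication complexity.

### 3.1 Construction of the time lags

Fix an acyclic network and $0<\eta<1$. Number the jobs so that $i<j$ for all $(i,j)\in L$. List the arcs as $e_k=(i_k,j_k)$, $k=1,\dots,m$, in order of non-increasing $j_k-i_k$. Let
$$B:=\lceil 8(n+m)^2/\eta\rceil,\qquad D_k:=B^k\quad(k=0,\dots,m),\qquad\Lambda:=D_m+1,$$
and define the positive time lags
$$d_{i_kj_k}:=(j_k-i_k)\Lambda-D_k. \tag{4}$$
We work with the *relative start times* $s_j:=S_j-j\Lambda$. In these terms, the temporal constraints read
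$$s_{j_k}\ge s_{i_k}-D_k,\qquad k=1,\dots,m. \tag{5}$$
Finally, let $N:=B^{m+1}$, $\Pi:=N+nD_m$, and $C:=(n+m)(n\Lambda+\Pi)$.

**Theorem 1.** *For every acyclic network and every $0<\eta<1$ there is a $c>0$ such that, with the time lags (4),*
$$\mathrm{xc}_\varepsilon\ \ge\ nT+(1-\eta)\,m\min\{T,\ c/\varepsilon^2\}-C$$
*for all $T\ge C$ and all $\varepsilon\ge0$. For $\varepsilon=0$ the minimum is $T$.*

Since $\eta$ is arbitrary, the leading constant of (1)–(3) cannot be improved on any acyclic network.

**Corollary 1.** *For every acyclic network, the supremum of $\liminf_{T\to\infty}\mathrm{xc}_0/T$ over all positive integral time lags is $n+m$.*

In the next theorem the permitted error does not shrink with $T$. The number $m$ does not count the additional time lag.

**Theorem 2.** *Consider an acyclic network in which every job lies on a directed path from job 1 to job $n$, and let $0<\eta<1$. Add to the time lags (4) the maximal time lag $d_{n1}:=-(n-1)\Lambda-D_m$. Then there is an $\varepsilon_0>0$, depending only on the network and on $\eta$, such that*
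$$\mathrm{xc}_\varepsilon\ \ge\ nT+(1-\eta)\,mT-C$$
*for all $T\ge C$ and all $0\le\varepsilon\le\varepsilon_0$.*

Both theorems rest on Lemma 2. Theorem 1 then follows with Lemma 3, and Theorem 2 with Lemma 4.

### 3.2 A single time interval

For $s\in\mathbb Z^J$ satisfying (5), define the non-negative *slack vector* $\sigma(s)$ by
$$\sigma_{0,j,\tau}(s):=[s_j=\tau],\qquad \sigma_{k,\tau}(s):=[s_{i_k}<\tau]-[s_{j_k}+D_k<\tau]\quad(k=1,\dots,m).$$
The first index of a coordinate is its *class*, and $\tau$ is its *time*. Collecting the terms of each job, we write $\sigma(s)=\sum_j\varphi_j(s_j)$. For $1\le k\le m+1$ and $t\le t'$, the definition gives the following two properties.

* **(a)** If $t\le s_j\le t'$ for all $j$, then all non-zero coordinates of $\sigma(s)$ of class less than $k$ have times in $[t,\ t'+D_{k-1}]$.
* **(b)** All non-zero coordinates of $\varphi_j(t')-\varphi_j(t)$ of class less than $k$ have times in $[t,\ t'+D_{k-1}]$.

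Let $J_k$ be the set of jobs that can be reached from $i_k$ along the arcs $e_1,\dots,e_{k-1}$, including $i_k$ itself. Any path from $i_k$ to $j_k$ other than $e_k$ consists of arcs $(i,j)$ with $j-i<j_k-i_k$, and these come after $e_k$ in the list. Hence $j_k\notin J_k$.

We use the following *test schedules*, whose relative start times lie in $\{0,\dots,N-1\}$.

* The test schedules of order 0 are the vectors in $\{t,t+1\}^J$, for $0\le t\le N-2$.
* For $1\le k\le m$ and $D_k\le t\le N-1$, the test schedule $s^{k,t}$ of order $k$ starts the jobs of $J_k$ at $t$ and all other jobs at $t-D_k$.

The start times in a test schedule of order $k$ differ by at most $D_k$, and none of $e_1,\dots,e_{k-1}$ leaves $J_k$. Thus all test schedules satisfy (5). The constraint of $e_k$ is tight in $s^{k,t}$, so $\sigma(s^{k,t})$ vanishes on class $k$.

Let $M$ be the matrix whose columns are the slack vectors of the test schedules, restricted to the times $0\le\tau<\Pi$. By (a), this restriction removes only zeros.

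**Lemma 2.** $\operatorname{rk}_+M\ge(1-6m/B)(n+m)N$.

*Proof.* Let $r:=\operatorname{rk}_+M$. Write $\sigma(s)=A\beta(s)$ for all test schedules $s$, where $A\ge0$ has $r$ columns and $\beta(s)\ge0$. We call the columns of $A$ *generators*, and say that $s$ *uses* generator $\gamma$ if $\beta_\gamma(s)>0$. In that case the support of the generator is contained in the support of $\sigma(s)$. Let $W$ be the column space of $A$. Then
$$r=\dim W+\dim\ker A.$$
We show that nearly every pair of a time lag and a period contributes to one of these two dimensions.

Let $\Gamma_k$ be the set of generators used by test schedules of order at most $k$. For $0\le t\le N-2$, the vector $\varphi_j(t+1)-\varphi_j(t)$ is the difference of the slack vectors of two test schedules of order 0. Therefore the span of $\Gamma_0$ contains all differences $\varphi_j(t')-\varphi_j(t)$ with $0\le t,t'<N$. It also contains $\sigma(0,\dots,0)$, and hence every column of $M$.

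*Step 1: Choice of cut times.* Fix $k\ge1$. A generator *$k$-straddles* an integer $\theta$ if, among the classes less than $k$, it has a non-zero coordinate of time at most $\theta$ and one of time greater than $\theta$. By (a), a generator in $\Gamma_{k-1}$ $k$-straddles at most $2D_{k-1}$ integers. Let $o_{k\theta}$ be the number of generators in $\Gamma_{k-1}$ that $k$-straddle $\theta$.

Split the integers in $[D_k,N-D_k]$ into their residue classes modulo $D_k$. By averaging, one of these sets, say $\Theta_k$, satisfies
$$|\Theta_k|\ge N/D_k-2,\qquad\sum_{\theta\in\Theta_k}o_{k\theta}\le 2rD_{k-1}/D_k=2r/B. \tag{6}$$

For $\theta\in\Theta_k$, let $I_{k\theta}:=\{\theta+1,\dots,\theta+D_k-D_{k-1}\}$. Let $V_{k\theta}$ be the space of vectors $\lambda\in\mathbb R^{I_{k\theta}}$ with $\sum_t\lambda_t=0$. Its dimension is at least $(1-2/B)D_k$. For $\lambda\in V_{k\theta}$, put
$$y(\lambda):=\sum_{t\in I_{k\theta}}\lambda_t\,\beta(s^{k,t}).$$
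Every generator in the support of $y(\lambda)$ is used by some $s^{k,t}$ with $t\in I_{k\theta}$. It therefore vanishes on class $k$. By (a), its non-zero coordinates of smaller class have times in $[\theta+1-D_k,\ \theta+D_k]$. So it does not $k$-straddle any element of $\Theta_k$ other than $\theta$.

Let $X_{k\theta}$ be the set of generators outside $\Gamma_{k-1}$ that $k$-straddle $\theta$. Let $\rho_{k\theta}$ be the rank of the linear map that sends $\lambda\in V_{k\theta}$ to the restriction of $y(\lambda)$ to $X_{k\theta}$.

*Step 2: The kernel.* We claim that
$$\dim\ker A\ge\sum_{k=1}^m\sum_{\theta\in\Theta_k}\rho_{k\theta}. \tag{7}$$
For each pair $(k,\theta)$, choose $\rho_{k\theta}$ vectors $\lambda$ whose images under this map are linearly independent. Since $Ay(\lambda)$ is a combination of columns of $M$, there is a vector $y'$ supported on $\Gamma_0$ with $y(\lambda)-y'\in\ker A$.

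This kernel vector agrees with $y(\lambda)$ on $X_{k\theta}$. It vanishes on $X_{k\theta'}$ for $\theta'\in\Theta_k\setminus\{\theta\}$, by Step 1. It is supported on $\Gamma_k$, so it also vanishes on all sets $X_{k'\theta'}$ with $k'>k$. In a non-trivial linear combination of the chosen kernel vectors, take a pair $(k,\theta)$ that occurs with $k$ maximal. The restriction of the combination to $X_{k\theta}$ is non-zero. This proves (7).

*Step 3: The column space.* Consider the vectors of $W$ that vanish on all classes less than $k$, and let $\omega_k$ be the dimension of their projection onto class $k$. Then $\dim W=\sum_{k=0}^m\omega_k$. The vectors $\varphi_j(t+1)-\varphi_j(t)$ show that $\omega_0\ge n(N-1)$. For $k\ge1$ we claim that
$$\omega_k\ge\sum_{\theta\in\Theta_k}\big(\dim V_{k\theta}-\rho_{k\theta}-o_{k\theta}\big). \tag{8}$$
Fix $\theta\in\Theta_k$. Consider those $\lambda\in V_{k\theta}$ for which $y(\lambda)$ vanishes on all generators that $k$-straddle $\theta$. They form a subspace of codimension at most $\rho_{k\theta}+o_{k\theta}$. For such a $\lambda$ we have $Ay(\lambda)=u+v$, where
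$$u:=\sum_t\lambda_t\sum_{j\in J_k}\varphi_j(t),\qquad v:=\sum_t\lambda_t\sum_{j\notin J_k}\varphi_j(t-D_k).$$
As $\sum_t\lambda_t=0$, both vectors are combinations of differences as in (b). Hence $u\in W$. Moreover, on the classes less than $k$, the vector $u$ is supported on times greater than $\theta$, and $v$ on times at most $\theta$.

Let $y^+$ be the part of $y(\lambda)$ on those generators that have a non-zero coordinate of class less than $k$ and time greater than $\theta$. No generator in the support of $y(\lambda)$ $k$-straddles $\theta$. Therefore $Ay^+$ agrees with $u$ on all classes less than $k$. On class $k$ it vanishes, by Step 1.

Thus $u-Ay^+$ lies in $W$ and vanishes on the classes less than $k$. Since $i_k\in J_k$ and $j_k\notin J_k$, its coordinate $(k,\tau)$ equals $\sum_{t<\tau}\lambda_t$. These partial sums determine $\lambda$, and they are zero for $\tau\notin I_{k\theta}$. The intervals $I_{k\theta}$, $\theta\in\Theta_k$, are disjoint, so (8) follows.

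*Step 4: Summation.* The ranks $\rho_{k\theta}$ cancel when (7) and (8) are added. With (6) and $D_k\le N/B$, we obtain
$$r\ \ge\ n(N-1)+m(1-2/B)^2N-2mr/B.$$
Hence $(1+2m/B)\,r\ge(1-4/B)(n+m)N$, which implies the lemma. $\square$

From now on, let $r_0:=\operatorname{rk}_+M$. Lemma 2, the inequality $N\ge(1-n/B)\Pi$, and the choice of $B$ give
$$(1-1/B)\,r_0\ \ge\ \big(n+m-8(n+m)^2/B\big)\Pi\ \ge\ \big(n+(1-\eta)m\big)\Pi. \tag{9}$$

The matrices of non-negative rank less than $r_0$ form a closed set. Indeed, along a convergent sequence of such matrices the rank-one summands are bounded, so they converge along a subsequence. We can thus fix $0<\Delta\le1$ with the following property.

* **(c)** Every non-negative matrix that differs from $M$ by at most $\Delta$ in each entry has non-negative rank at least $r_0$.

### 3.3 Many intervals in an acyclic network

**Lemma 3.** *There is a constant $K$, depending only on $M$, such that the following holds. Let $Z\ge0$ consist of $\nu\times\nu$ blocks of the format of $M$. Suppose that the diagonal blocks differ from $M$, and the other blocks from zero, by at most $\varepsilon$ in each entry. Then $\operatorname{rk}_+Z\ge(1-K\nu\varepsilon^2)\,\nu r_0$.*

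*Proof.* Let $a$ be the number of entries of $M$, and let $\mu$ be $a$ plus their sum. Partition the non-negative rank-one matrices of this format with entry sum 1 into finitely many, say $\kappa$, cells of diameter at most $\Delta/(3\mu)$ in the maximum norm. Put $K:=r_0(3\kappa a/\Delta)^2$. We may assume that $\nu\ge1$ and $K\nu\varepsilon^2<1$. Then $\varepsilon\le\Delta/3$.

Let $Z=\sum_{\gamma=1}^r f_\gamma g_\gamma^{\top}$ with $f_\gamma,g_\gamma\ge0$. Let $p_\gamma^b$ and $q_\gamma^b$ be the sums of the entries of $f_\gamma$ and $g_\gamma$ in block $b$. Then $\sum_\gamma p_\gamma^bq_\gamma^{b'}$ is the entry sum of block $(b,b')$ of $Z$. It is at most $\mu$ for $b=b'$, and at most $a\varepsilon$ otherwise.

Fix $b$. Assign every $\gamma$ with $p_\gamma^bq_\gamma^b>0$ to the cell that contains its normalized contribution to block $(b,b)$. The *weight* of a cell is the sum of the numbers $p_\gamma^bq_\gamma^b$ assigned to it. Discard the cells of weight less than $\Delta/(3\kappa)$. In each remaining cell, replace all normalized contributions by one representative. Each of these two operations changes the entries of the block by at most $\Delta/3$. By (c), at least $r_0$ cells remain.

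For each $b$ we thus have $r_0$ disjoint index sets $E_{b1},\dots,E_{br_0}$, with weights $\psi_{b\ell}\ge\Delta/(3\kappa)$. Define a square matrix $Y$ of order $\nu r_0$ by
$$Y_{b\ell,\,b'\ell'}:=\frac1{\psi_{b\ell}}\sum_{\gamma\in E_{b\ell}\cap E_{b'\ell'}}p_\gamma^b\,q_\gamma^{b'}.$$
Every $\gamma$ contributes a matrix of rank at most one, so $\operatorname{rank}Y\le r$. The diagonal entries of $Y$ are 1. The other entries are zero if $b=b'$, and at most $3\kappa a\varepsilon/\Delta$ otherwise. The trace is at most the sum of the singular values, so the Cauchy–Schwarz inequality yields
$$r\ \ge\ \frac{(\operatorname{tr}Y)^2}{\|Y\|_F^2}\ \ge\ \frac{\nu r_0}{1+K\nu\varepsilon^2}\ \ge\ (1-K\nu\varepsilon^2)\,\nu r_0.\qquad\square$$

*Proof of Theorem 1.* Let $T':=T-n\Lambda$. Every $s\in\{0,\dots,T'-1\}^J$ that satisfies (5) represents a feasible schedule. Take these schedules as the columns of a matrix $Z$. As rows, take the functions $\sigma_{0,j,\tau}$ and $\sigma_{k,\tau}+\varepsilon$ for $0\le\tau<T'$. The former are variables. For the latter, note that
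$$1+\sigma_{k,\tau}(s)=[s_{i_k}<\tau]+[s_{j_k}+D_k\ge\tau]$$
is a non-negative cost function that is at least 1 on all feasible schedules. Lemma 1 gives $\mathrm{xc}_\varepsilon+1\ge\operatorname{rk}_+Z$.

Put $c:=\Pi/(BK)$ and $\nu:=\lfloor\min\{T',c/\varepsilon^2\}/\Pi\rfloor$. Then $K\nu\varepsilon^2\le1/B$. For $b=0,\dots,\nu-1$, select the test schedules shifted by $b\Pi$, and the rows with times in $[b\Pi,(b+1)\Pi)$. By (a), the resulting submatrix $Z'$ satisfies the hypothesis of Lemma 3. With (9), we get
$$\operatorname{rk}_+Z'\ge\big(n+(1-\eta)m\big)\nu\Pi.$$

It remains to account for the later periods. Order the pairs $(\tau,j)$ with $\nu\Pi<\tau<T'$ lexicographically. Associate with $(\tau,j)$ the schedule that starts jobs $1,\dots,j$ at $\tau$ and the others at $\tau-1$. The row $\sigma_{0,j,\tau}$ is positive on this schedule. It is zero on the schedules of all earlier pairs and on all columns of $Z'$.

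In a non-negative factorization of $Z$, choose for each pair a summand that is positive in its row and its column. By the zeros just described, these summands are distinct, and they vanish on the columns of $Z'$. Hence
$$\mathrm{xc}_\varepsilon+1\ \ge\ n(T'-\nu\Pi-1)+\operatorname{rk}_+Z'\ \ge\ n(T'-1)+(1-\eta)\,m\,\nu\Pi.$$
Since $\nu\Pi\ge\min\{T,c/\varepsilon^2\}-n\Lambda-\Pi$, the theorem follows. $\square$

### 3.4 One maximal time lag

The additional time lag keeps all jobs close together. As a result, one cost function can test an inequality in every interval at once. The next lemma describes the matrix that arises. Let $R$ be the set of rows of $M$, and let $*$ denote an additional row of zeros.

**Lemma 4.** *There is an $\varepsilon_0>0$, depending only on $M$ and $B$, such that the following holds for all $\nu\ge1$ and $0\le\varepsilon\le\varepsilon_0$. Let $Z$ have the rows $\xi\in(R\cup\{*\})^\nu$, a column $(b,s)$ for each of the $\nu$ indices $b$ and each test schedule $s$, and the entries $M(\xi_b,s)+\varepsilon$. Then $\operatorname{rk}_+Z\ge(1-1/B)\,\nu r_0$.*

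*Proof.* Choose $0<\pi\le1/9$ with $32|R|r_0\sqrt\pi\le\Delta/(2B)$. Then choose $\varepsilon_0>0$ with $\varepsilon_0(1+4|R|/\pi)\le\Delta/2$.

Let $Z=\sum_{\gamma=1}^rf_\gamma g_\gamma^\top$ with non-negative, non-zero factors. We may assume that $r\le\nu r_0$. Scale each $f_\gamma$ to have maximum 1. All entries of $Z$ are at most 2, so $g_\gamma\le2$.

Choose the coordinates of $\xi$ independently at random. Each equals $*$ with probability $1-\pi$, and is uniformly distributed in $R$ otherwise. Let $f_\gamma^b(i):=\mathbb E[f_\gamma(\xi)\mid\xi_b=i]$. Then
$$\sum_\gamma f_\gamma^b(i)\,g_\gamma(b,s)=M(i,s)+\varepsilon\qquad\text{for }i\in R\cup\{*\}, \tag{10}$$
$$f_\gamma^b(i)\le(|R|/\pi)\,\mathbb Ef_\gamma\qquad\text{for }i\in R. \tag{11}$$
Call $b$ *essential* for $\gamma$ if $f_\gamma^b(*)\le\mathbb Ef_\gamma/4$. We estimate two kinds of contributions to (10) for $i\in R$.

If $b$ is not essential for $\gamma$, then (11) gives $f_\gamma^b(i)\le(4|R|/\pi)f_\gamma^b(*)$. By (10) for the row $*$, all such $\gamma$ together contribute at most $4|R|\varepsilon/\pi$ to each entry.

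Now suppose that $\gamma$ has $k\ge2$ essential indices. Let $G$ be the number of them with $\xi_b=*$. Then $\mathbb E[f_\gamma G]\le(k/4)\,\mathbb Ef_\gamma$. So the event $G\ge k/2$ accounts for at most half of $\mathbb Ef_\gamma$. Since $f_\gamma\le1$, it follows that
$$\mathbb Ef_\gamma\le2\Pr[G<k/2]\le2^{k+1}\pi^{(k+1)/2}.$$
For each essential index, take the largest contribution of $\gamma$ to an entry of (10) with $i\in R$. By (11), the sum of these $k$ numbers is at most
$$4|R|\,k\,2^k\pi^{(k-1)/2}\le32|R|\sqrt\pi.$$
The last step holds because the left-hand side is non-increasing in $k\ge2$ when $\pi\le1/9$. The total over all such $\gamma$ is at most $\nu\Delta/(2B)$. Hence, for at least $(1-1/B)\nu$ indices $b$, the summands for which $b$ is one of several essential indices contribute at most $\Delta/2$ to each entry.

Fix such a $b$. In (10), keep only the summands whose sole essential index is $b$. Their sum differs from $M$ by at most $\varepsilon+4|R|\varepsilon/\pi+\Delta/2\le\Delta$ in each entry. By (c), there are at least $r_0$ of them. Different indices $b$ give disjoint sets of summands. $\square$

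*Proof of Theorem 2.* The new constraint reads $s_1\ge s_n-D_m$. It is satisfied by all test schedules and their shifts. The network is now strongly connected, so the relative start times of any feasible schedule differ by at most $(n-1)D_m$.

Let $\nu:=\lfloor(T-n\Lambda)/\Pi\rfloor$, and consider the intervals $[b\Pi,\ b\Pi+N)$ of relative start times, for $b=0,\dots,\nu-1$. No feasible schedule starts jobs in two different intervals.

For $\xi\in(R\cup\{*\})^\nu$ we define non-negative costs. Starting any job outside all intervals costs 1. Inside interval $b$, we charge only the following.

* If $\xi_b=*$, job 1 costs 1.
* If $\xi_b=(0,j,\tau)$, job 1 costs 1, and starting job $j$ at $b\Pi+\tau$ costs an additional 1.
* If $\xi_b=(k,\tau)$, job $i_k$ costs 1 if it starts before $b\Pi+\tau$, and job $j_k$ costs 1 if it starts at or after $b\Pi+\tau-D_k$.

A feasible schedule either starts a job outside all intervals, or lies in a single interval and costs 1 plus a slack. In both cases it costs at least 1. The test schedule $s$, shifted by $b\Pi$, costs $1+M(\xi_b,s)$. Lemma 1 therefore applies to the matrix of Lemma 4. Together with (9), we obtain
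$$\mathrm{xc}_\varepsilon+1\ge\big(n+(1-\eta)m\big)\nu\Pi.$$
Since $\nu\Pi\ge T-n\Lambda-\Pi+1$, the theorem follows. $\square$

### 3.5 Additional remarks

The lengths of the time lags matter. Suppose that half of the jobs must precede the other half by ordinary precedence constraints, so that $m=n^2/4$. One milestone job between the two halves gives an exact formulation of size $(2n+1)T$. Theorem 1 shows that, with the lengths (4) on the same network, no reformulation has a comparable effect.

The lengths (4) have polynomially many bits, but their values and the constant $C$ are exponential in $m$. The constants $c$ and $\varepsilon_0$ come from a compactness argument, and we have not estimated them. Both theorems bound numbers of inequalities. They do not bound the running time of arbitrary algorithms.

## 4 From Hashing to Small Formulations

By (1) and (2), the variables of each job form a probability distribution, and (3) compares two distribution functions. Algorithms for data streams estimate such functions by hashing intervals into a few counters. We borrow three devices from that literature:

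* dyadic decompositions with overestimating counters (Cormode and Muthukrishnan 2005);
* hashing modulo several primes (Ganguly and Majumder 2007);
* hashing by polynomials, which goes back to Kautz and Singleton (1964).

Nelson, Nguyễn, and Woodruff (2014) discuss why deterministic estimates of this kind take about $\varepsilon^{-2}$ counters. In our setting a short summary is not enough, because the $T$ comparisons must also be enforced by few inequalities. For this we follow Martin (1991) and write a separation algorithm as a linear program.

**Theorem 3.** *Consider arbitrary integral time lags on an acyclic network of depth $h$. Let $T\ge2$ and $0<\varepsilon\le1$. Then*
$$\mathrm{xc}_\varepsilon\ \le\ nT+O\Big(m\min\Big\{\frac h\varepsilon\sqrt T,\ \frac{h^2}{\varepsilon^2}\log^6T\Big\}\Big),$$
*with an absolute implied constant. For every point $x$ of the formulations constructed there is an $x'\in P$ with $x'\le(1+\varepsilon)x$. The second bound is attained by a system with $O\big(nT(h/\varepsilon)\log^2T+m(h/\varepsilon)^2\log^6T\big)$ non-zero coefficients.*

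For bounded depth and fixed $\varepsilon$, even the number of non-zero coefficients is thus nearly linear in $nT+m$. Theorems 1 and 3 together locate the transition.

**Corollary 2.** *Fix an acyclic network with the time lags (4), and let $\varepsilon=\varepsilon(T)\in[0,1]$. If $\varepsilon\sqrt T\to0$, then $\liminf\mathrm{xc}_\varepsilon/T\ge n+(1-\eta)m$. If $\varepsilon\sqrt T\to\infty$, then $\mathrm{xc}_\varepsilon/T\to n$.*

The coordinatewise guarantee of Theorem 3 also applies to resource-constrained scheduling. It preserves variables that are fixed to zero, for instance by deadlines. Let $z(\mathbf R)$ be the minimum of a non-negative objective over (1)–(3) and resource constraints with non-negative coefficients and capacities $\mathbf R$. If (3) is replaced by our system, the new minimum lies between $z((1+\varepsilon)\mathbf R)/(1+\varepsilon)$ and $z(\mathbf R)$.

We derive Theorem 3 from three lemmas. For $0<\delta\le1$, a linear system in $x$ and additional variables *$\delta$-enforces* the time lag $(i,j)$ if it has two properties. Every $x\in P$ extends to a solution. Conversely, every solution that satisfies (1) and (2) has
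$$f_{ij}(t)\ge1-\delta,\qquad t=0,\dots,T-1. \tag{12}$$

### 4.1 Rounding by shifted $\alpha$-points

The first lemma uses $\alpha$-points (Phillips, Stein, and Wein 1998) with job-dependent values of $\alpha$, an idea found in Goemans, Queyranne, Schulz, Skutella, and Wang (2002).

**Lemma 5.** *Let the network be acyclic of depth $h$, and let $h\delta<1$. If $x$ satisfies (1), (2), and (12) for all time lags, then there is an $x'\in P$ with $x'\le x/(1-h\delta)$.*

*Proof.* Inequality (12) extends to all integers $t$, since $f_{ij}(t)\ge f_{ij}(0)$ for $t<0$ and $f_{ij}(t)\ge1$ for $t\ge T$. With $F_j(t):=\sum_{s\le t}x_{js}$, it says that $F_j(t+d_{ij})\le F_i(t)+\delta$ for all $t$.

Let $h_j$ be the largest number of arcs on a path that ends in $j$. Choose $\alpha$ uniformly from $(0,1-h\delta]$, and put
$$S_j:=\min\{t: F_j(t)\ge\alpha+h_j\delta\}\in\{0,\dots,T-1\}.$$
For $(i,j)\in L$ we have $h_j\ge h_i+1$, and so
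$$F_i(S_j-d_{ij})\ge F_j(S_j)-\delta\ge\alpha+h_i\delta.$$
Hence $S_i\le S_j-d_{ij}$, and $S$ is feasible. The values of $\alpha$ with $S_j=t$ lie in an interval of length $x_{jt}$. Thus $x'_{jt}:=\Pr[S_j=t]$ has the required properties. $\square$

### 4.2 Hashing time windows

**Lemma 6.** *Every time lag can be $\delta$-enforced by $O(\sqrt T/\delta+T^{3/4})$ inequalities.*

*Proof.* Let $q$ be the least prime with $q\ge\max\{4/\delta,\ T^{1/4}\}$. It suffices to use $O(q\sqrt T)$ inequalities. If $q>\sqrt T$, we take the inequalities (3).

Otherwise, let $p:=\lceil\sqrt T/q\rceil$ and cover the horizon by the windows $[ap,(a+1)p)$, $0\le a<\lceil T/p\rceil$. For $t=ap+o$ with $0\le o<p$, write $f_{ij}(t)=E_a+G_{ao}$, where
$$E_a:=\sum_{s<ap}x_{is}+\sum_{s\ge(a+1)p}x_{j,s+d_{ij}},\qquad G_{ao}:=\sum_{ap\le s<t}x_{is}+\sum_{t\le s<(a+1)p}x_{j,s+d_{ij}}.$$
There are at most $\lceil q\sqrt T\rceil\le q^3$ windows. We can therefore assign distinct polynomials $\chi_a$ of degree at most 2 over $\mathbb F_q$ to them. Introduce variables $z_{uv}$ for $u,v\in\mathbb F_q$, and impose
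$$z_{uv}\le\sum_{a:\ \chi_a(u)=v}G_{ao}\quad\text{for all }u,v,o,\qquad\qquad E_a+\frac1q\sum_{u}z_{u,\chi_a(u)}\ge1\quad\text{for all }a.$$
These are $q^2p+\lceil T/p\rceil=O(q\sqrt T)$ inequalities.

For $x\in P$, let each $z_{uv}$ be as large as the first family permits. Then $z_{u,\chi_a(u)}\ge\min_oG_{ao}\ge1-E_a$, so the second family holds.

Conversely, take a solution that satisfies (1) and (2). Then $\sum_aG_{ao}\le2$ for every $o$. Two distinct polynomials $\chi_a$ and $\chi_{a'}$ agree in at most two points. For $t=ap+o$ we conclude that
$$1\le E_a+G_{ao}+\frac2q\sum_{a'\ne a}G_{a'o}\le f_{ij}(t)+\frac4q\le f_{ij}(t)+\delta.\qquad\square$$

### 4.3 Hashing on all scales

**Lemma 7.** *For $T\ge2$, all time lags can be $\delta$-enforced by a system with $O(m\delta^{-2}\log^6T)$ inequalities and $O(nT\delta^{-1}\log^2T+m\delta^{-2}\log^6T)$ non-zero coefficients.*

*Proof.* If $\delta<1/T$, we use (3), written in cumulative variables. So let $\delta\ge1/T$, and put $H:=\lceil\log T\rceil$. For any integer $t$, write $t_\ell:=\lfloor t/2^\ell\rfloor$. For a job $j$, an integer $a$, and a prime $p$, let
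$$X_j(\ell,a):=\sum_{s:\ s_\ell=a}x_{js},\qquad X_j^p(\ell,a):=\sum_{a'\equiv a\ (\mathrm{mod}\ p)}X_j(\ell,a').$$

*Overestimates.* Fix a time lag $(i,j)$ of length $d$. Feasibility implies $d<T$, and for $d\le-T$ there is nothing to enforce. So assume that $|d|<T$. For $0\le t<2^H$ and $t':=t+d$, decomposition into dyadic intervals gives, under (1),
$$f_{ij}(t)=\sum_{\substack{0\le\ell<H\\ t_\ell\text{ odd}}}X_i(\ell,t_\ell-1)+X_j(0,t')+\sum_{\substack{0\le\ell<H\\ t'_\ell\text{ even}}}X_j(\ell,t'_\ell+1)+[t'_H<0]. \tag{13}$$
Let $f^p(t)$ be the right-hand side with every $X$ replaced by $X^p$. Put $k:=\lceil(2H+1)(H+1)/\delta\rceil$. For each of the first $k$ primes $p$, we require
$$f^p(t)\ge1\qquad\text{for }0\le t<2^H. \tag{14}$$
This is valid for $P$, because $f^p(t)\ge f_{ij}(t)$ there.

Conversely, let $x$ satisfy (1), (2), and (14). Each of the at most $2H+1$ terms $X(\ell,a)$ in (13) is overestimated by the masses $X(\ell,a')$ with $a'\ne a$ and $p\mid a-a'$. If such a mass is non-zero, then $|a-a'|\le2^{H+1}$, so it is counted for at most $H+1$ primes. The masses of one job on one level sum to 1. Averaging (14) over the $k$ primes gives
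$$1\le f_{ij}(t)+(2H+1)(H+1)/k\le f_{ij}(t)+\delta.$$

*A shortest path problem.* It remains to express (14) compactly for one prime $p$. We build a digraph with layers $\ell=H,\dots,0$. For each $0\le t<2^H$, layer $\ell$ contains the node
$$v_\ell(t):=(t_\ell\bmod2p,\ \ t'_\ell\bmod2p),$$
and for $\ell\ge1$ there is an arc from $v_\ell(t)$ to $v_{\ell-1}(t)$.

The carry $t'_\ell-t_\ell-\lfloor d/2^\ell\rfloor$ lies in $\{0,1\}$ and depends only on $t\bmod2^\ell$. It can be read off from $v_\ell(t)$. Each layer therefore has at most $4p$ nodes. Each node has at most four successors, one for each choice of the next bits of $t$ and $t'$.

The terms of $f^p(t)$ on level $\ell$ are determined by $v_\ell(t)$. For $\ell=H$, this holds because $t_H=0$ and the carry is known. Let the cost of a node be the sum of these terms. Then $f^p(t)$ is the cost of the path $v_H(t),\dots,v_0(t)$.

Every path from layer $H$ to layer 0 is of this form. To see this, suppose that $v_\ell(t)=v_\ell(u)$, and let $g:=2^\ell t_\ell+(u\bmod2^\ell)$. Then $g_\ell=t_\ell$, and the carry of $g$ on level $\ell$ is that of $u$, which is that of $t$. So $g$ has the same nodes as $t$ in the layers $H,\dots,\ell$. Moreover, $g-u$ is a multiple of $2^\ell\cdot2p$, so $g$ has the same nodes as $u$ in the layers $\ell,\dots,0$. The claim follows by induction along the path.

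Hence (14) says that all these paths cost at least 1. This holds if and only if there are potentials $z$ with
$$z_v\le\operatorname{cost}(v)\ \text{ in layer }0,\qquad z_v\le\operatorname{cost}(v)+z_{v'}\ \text{ for each arc }(v,v'),\qquad z_v\ge1\ \text{ in layer }H.$$

*Size.* There are $O(pH)$ such inequalities. The first $k$ primes sum to $O(k^2\log k)$, and $\log k=O(\log T)$. This gives $O(\delta^{-2}\log^6T)$ inequalities per time lag.

Each inequality has a bounded number of non-zero coefficients if the quantities $X$ and $X^p$ are introduced as variables, shared by all time lags. The equations defining $X_j$ level by level have $O(T)$ non-zero coefficients. Those defining $X_j^p$ have $O(T+pH)$. They are needed for at most $\min\{n,2m\}$ jobs, which gives the stated total. $\square$

*Proof of Theorem 3.* Let $\delta:=\varepsilon/(2h)$. Combine (1) and (2) with systems that $\delta$-enforce all time lags. Every point of $P$ extends to a solution. By Lemma 5, every solution $x$ admits an $x'\in P$ with $x'\le x/(1-\varepsilon/2)\le(1+\varepsilon)x$. So we have an $\varepsilon$-formulation.

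Lemma 7 gives the second bound and the number of non-zero coefficients. If $h/\varepsilon\ge T^{1/4}$, Lemma 6 gives the first bound. Otherwise the first bound follows from the second, since $T^{1/4}\log^6T=O(\sqrt T)$. $\square$

## 5 Conclusions

For long horizons and worst-case time lags, the linear program behind the minimum cut approach has asymptotically the fewest possible inequalities on every acyclic network. Its $mT$ temporal inequalities are needed only for high accuracy, however. They can be replaced by $o(T)$ inequalities once the relative error is of larger order than $T^{-1/2}$. A single maximal time lag can rule out this saving even for a small fixed error.

Our lower bounds use exponentially long time lags, and we do not know whether the leading constant $n+m$ can be approached with lags of polynomial length. We also leave open how large $c$ and $\varepsilon_0$ can be taken, and whether the dependence on the depth in Theorem 3 is necessary. The formulations of Section 4 have not been tested computationally.
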